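# The Cost of Keeping the Alternating-Projection Limit: Lower Bounds, Optimal Speedup, and Retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a clean intersection of two manifolds with Friedrichs angle $\theta$, the limit of alternating projections (AP) defines a retraction. Zheng and Chen showed that Chebyshev acceleration improves the local rate of AP and reproduces this retraction to fourth order. We determine how many projections are needed to reproduce it more accurately. Our bounds are worst-case over manifolds with uniformly bounded $C^k$ geometry, $k>2$, for initial points close to the intersection, arbitrary adaptive projection queries, and exact arithmetic.

In every fixed dimension at least three, the best deterministic or randomized method for computing the AP limit is exactly $k$ times faster than AP as the tolerance tends to zero. Without a bound on the dimension, the factor is $k(1-O(\theta))$. The $\theta^{-2}$ dependence therefore cannot be removed. For initial distance $R$ below a constant times a fixed power of $\theta$, and tolerance $\varepsilon\le R^2$, the dimension-free deterministic complexity is
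$$
\frac1\theta\log\frac1\varepsilon+\frac1{\theta^2}\log\Big(1+\theta^2\Big(\frac{R^k}{\theta\varepsilon}\Big)^{1/(k-1)}\Big)
$$
up to constants depending only on $k$. For vanishing tangent perturbations, agreement of order $p$ with the AP retraction is possible with $O(\theta^{-1})$ projections per digit if and only if $p\le 2k$.

## 1. Introduction

Let $\mathcal M_1,\mathcal M_2$ be submanifolds of a finite-dimensional Euclidean space $\mathcal E$, with intersection $\mathcal M$. The method of alternating projections (AP) iterates a map $S$ and selects a limit $\Psi$:
$$
S=P_{\mathcal M_1}P_{\mathcal M_2},\qquad \Psi(y)=\lim_{j\to\infty}S^j(y).
$$
For subspaces, $\Psi$ is the orthogonal projection onto $\mathcal M$ [17]. For curved manifolds, the limit exists near a clean intersection [1, 11], but it need not be the nearest point. Chen, He, and Huang [5] showed that $\operatorname{Retr}_x(\eta)=\Psi(x+\eta)$, for $\eta\in T_x\mathcal M$, is a retraction. At Friedrichs angle $\theta$, evaluating it by AP takes order $\theta^{-2}$ steps per digit.

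Zheng and Chen [18] accelerate AP with Chebyshev polynomials. As the degree grows, their spectral factor per AP evaluation tends to $r_F=(1-\sin\theta)/(1+\sin\theta)$, which corresponds to order $\theta^{-1}$ evaluations per digit. The accelerated iteration has its own limit. For $C^{3,\alpha}$ manifolds, they prove that this limit differs from $\operatorname{Retr}_x(\eta)$ by $O(\|\eta\|^4)$ [18, Corollary 4.6]. We ask how far this agreement can be improved without losing the acceleration, and whether any scheme can reach $\Psi(y)$ itself at the Chebyshev rate.

Lower bounds are known for linear equations [12], projections onto subspaces [8], and contractions [9]. Extrapolation guarantees for nonlinear iterations appear in [3, 16]. In those problems, the target can be described without following a trajectory. The AP limit on curved manifolds depends on the path, because each step moves it along $\mathcal M$. We show that on a $C^k$ manifold the $j$th step can contribute an independent displacement proportional to $\cos^{2kj}\theta$, and that a projection reveals only one such contribution.

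Several tools are classical. Hiding independent bumps is Bakhvalov's method for integration [2]. Kacewicz [10] reduces integration to initial-value problems, and also corrects Taylor approximations by quadrature. Our upper bounds use the approximation of monomials by polynomials of lower degree [14, 15]. They also use the observation behind Carleman linearization [4] that nonlinear terms evolve by products of eigenvalues.

The contributions are the following.

1. *Lower bounds and the optimal speedup.* For two surfaces in $\mathbb R^3$, one of them a known plane, no method computes the AP limit at a worst-case rate better than $\cos^{2k}\theta$ per evaluation (Theorem 3.1). This rate is attained in every fixed dimension. Its exponent is attained up to a factor $1-O(\theta)$ uniformly in the dimension (Theorem 4.1 and Corollary 4.4).

2. *Dependence on angle and tolerance.* For initial points polynomially close to the intersection and $\varepsilon\le R^2$, we determine the deterministic complexity up to constants (Theorem 5.1). Between the $\theta^{-1}$ and $\theta^{-2}$ regimes lies one in which the cost is a power of $1/\varepsilon$.

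3. *Order of agreement of retractions.* As $\|\eta\|\to0$, agreement of order $2k$ with the AP retraction is attainable at the accelerated cost per digit, and no higher order is (Theorem 6.1). For the classes $C^{2,\alpha}$ and $C^{3,\alpha}$ of [18], the thresholds are $4+2\alpha$ and $6+2\alpha$.

Section 2 fixes the model. Sections 3 and 4 prove the lower and upper bounds, Section 5 closes the remaining gap between them, and Section 6 treats retractions.

## 2. Geometric and oracle preliminaries

Fix an integer $d\ge2$ and $0<\alpha\le1$. Put $k=d+\alpha$, and write $C^k$ for $C^{d,\alpha}$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $k$. Throughout,
$$
0<\theta\le\frac\pi4,\qquad \rho=\cos^2\theta,\qquad \delta=-\log\rho\in[\theta^2,2\theta^2],\qquad \ell=\log\frac1\varepsilon .
$$

### 2.1 Admissible pairs and local expansions

**Definition 2.1 (Admissible pair).** A closed embedded submanifold $\mathcal N$ has *unit $C^k$ geometry* if, in the open unit ball about each $z\in\mathcal N$, it coincides with a graph $\{z+\xi+g(\xi)\}$. Here $g$ maps the unit ball of $T_z\mathcal N$ to $N_z\mathcal N$, and
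$$
g(0)=0,\quad Dg(0)=0,\quad \|D^jg\|\le1\ \ (2\le j\le d),\quad \|D^dg(\xi)-D^dg(\xi')\|\le\|\xi-\xi'\|^\alpha .
$$
Two such manifolds form an *admissible pair* if $\mathcal M$ is a submanifold and, at every $x\in\mathcal M$, we have $T_x\mathcal M=T_x\mathcal M_1\cap T_x\mathcal M_2$ with Friedrichs angle at least $\theta$.

Every compact $C^k$ submanifold has unit $C^k$ geometry after a dilation. Let $U,V$ be the two tangent spaces at $x\in\mathcal M$, and let $P=P_{T_x\mathcal M}$. The angle condition means $\|P_UP_V-P\|\le\cos\theta$. It gives
$$
0\preceq P_UP_VP_U\preceq\rho I\ \text{ on }N_x\mathcal M,\qquad \|(P_UP_V)^j-P\|\le\rho^{j-1/2}\quad(j\ge1). \tag{2.1}
$$

**Lemma 2.2 (Expansion of a projection).** *Let $\mathcal N,z,g$ be as in Definition 2.1. Let $\hat g$ be the Taylor polynomial of $g$ of degree $d$ at zero, and put $h=g-\hat g$. For $e=e_T+e_N\in T_z\mathcal N\oplus N_z\mathcal N$, define*
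$$
\mathcal R(e)=h(e_T)+Dh(e_T)^*e_N .
$$
*On a ball $\|e\|\le s\le c$, the projection $P_{\mathcal N}(z+e)$ is single-valued and has the following properties.*

*(i) The map $e\mapsto P_{\mathcal N}(z+e)-e_T$ is $Cs$-Lipschitz, and $\mathcal R$ is $Cs^{k-1}$-Lipschitz.*

*(ii) There is a polynomial $\Pi(e)=e_T+\sum_{l=2}^{d+1}\Pi^{(l)}[e,\dots,e]$, with multilinear coefficients of norm at most $C$, such that*
$$
P_{\mathcal N}(z+e)=z+\Pi(e)+\mathcal R(e)+O(\|e\|^{k+1}).
$$

*Proof.* A nearest point has the form $z+\xi+g(\xi)$ with $\|\xi\|\le2\|e\|$. It satisfies
$$
\xi=e_T+Dg(\xi)^*\bigl(e_N-g(\xi)\bigr). \tag{2.2}
$$
The last term is $Cs$-Lipschitz in $(\xi,e_N)$, and $g$ is $Cs$-Lipschitz. This proves uniqueness and the first assertion of (i). The second follows from $\|D^jh(\xi)\|\le\|\xi\|^{k-j}$ for $0\le j\le d$.

Let $\hat\xi$ be the small solution of (2.2) with $\hat g$ in place of $g$. Subtracting the two equations and using $\xi=e_T+O(\|e\|^2)$ gives
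$$
\xi-\hat\xi=Dh(e_T)^*e_N+O(\|e\|\,\|\xi-\hat\xi\|)+O(\|e\|^{k+1}).
$$
Hence $\xi+g(\xi)=\hat\xi+\hat g(\hat\xi)+\mathcal R(e)+O(\|e\|^{k+1})$.

The equation for $\hat\xi$ is a polynomial fixed-point equation with contraction factor $C\|e\|$. Iterating it $d$ times from $e_T$ determines $\hat\xi$ to within $O(\|e\|^{d+2})$. Substitute the result into $\hat\xi+\hat g(\hat\xi)$ and discard terms of degree above $d+1$ to obtain $\Pi$. Since $d+2\ge k+1$, (ii) follows. ∎

### 2.2 The limiting map and its projection cost

**Lemma 2.3 (Ordinary AP).** *There is $c_0=c_0(k)>0$ such that, for every admissible pair and $\operatorname{dist}(y,\mathcal M)\le R\le c_0\theta^2$, the limit $\Psi(y)\in\mathcal M$ exists and*
$$
\operatorname{dist}(S^j(y),\mathcal M)\le CR\rho^j,\qquad \|S^j(y)-\Psi(y)\|\le C\theta^{-2}R\rho^j .
$$

*Proof.* Let $x$ be a point of $\mathcal M$ nearest to $S^j(y)$. Put $e=S^j(y)-x\in N_x\mathcal M$ and $s_j=\|e\|$. Lemma 2.2 gives $S^{j+1}(y)-x=P_UP_Ve+O(s_j^2)$, so $s_1\le2s_0$.

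For $j\ge1$, the iterate lies on $\mathcal M_1$, so $e=P_Ue+O(s_j^2)$. By (2.1), $s_{j+1}\le\rho s_j(1+Cs_j)$. For small $c_0$, this first gives $s_{j+1}\le\rho^{1/2}s_j$ and $\sum s_j\le C$. It then gives $s_j\le CR\rho^j$. Summing the step lengths, each at most $Cs_j$, proves the second bound. ∎

We may decrease $c_0$ in what follows.

**Definition 2.4 (Projection cost).** A method receives $y\in\mathcal E$ and the parameters $k,\theta,R,\varepsilon$. It may adaptively request a nearest point of either manifold to any point of $\mathcal E$, with ties broken arbitrarily. Other computations are exact and free. The method has *cost $N$* if it makes at most $N$ requests to each manifold. Thus one AP step has cost one.

Let $N^{\rm det}$ be the least cost at which a deterministic method finds $\Psi(y)$ within $\varepsilon$, for all admissible pairs in all dimensions and all $y$ with $\operatorname{dist}(y,\mathcal M)\le R$. Define $N^{\rm ran}$ likewise for randomized methods with success probability at least $2/3$. A subscript $n$ restricts the problem to $\dim\mathcal E=n$.

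Our bounds involve the quantities
$$
X=\Big(\frac{R^k}{\theta\varepsilon}\Big)^{1/(k-1)},\qquad \Lambda=\frac\ell\theta+\frac{\log(1+\theta^2X)}{\theta^2}.
$$

## 3. Lower bounds for the limiting map

**Theorem 3.1 (Lower bounds).** *Let $0<R\le c_0\theta^2$ and $\varepsilon>0$.*

*(i) For every $n\ge3$,*
$$
N^{\rm ran}_n\ge\frac1{k\delta}\log\frac{c\,\theta^{2k-1}R^k}{\varepsilon}.
$$

*(ii) If $\varepsilon\le R^2$, then $N^{\rm det}\ge c\Lambda$.*

The proof uses three lemmas. The first two construct surfaces whose AP limit records a sum of hidden signs. The third supplies the term $\ell/\theta$.

### 3.1 A family of corrugated planes

Use coordinates $(t,u,v)$ in $\mathbb R^3$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and is supported in $[-1/4,1/4]$. For integers $m,K\ge1$ with $m\delta\le1$, set
$$
u_*=R\rho^{mK},\qquad r=m\delta u_*,\qquad a=c_1r^{k-1},\qquad \tau(u)=\delta^{-1}\log(R/u).
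$$
Here $c_1=c_1(k)$ is sufficiently small. Note that $r\le u_*\le R$ and $a\le c_1r$. For $\sigma\in\{-1,1\}^K$, define
$$
\Sigma(\tau)=\sum_{i=1}^K\sigma_i\,\chi(\tau/m-i),\qquad
f(t,u)=a\,t\,\chi(t/r)\,\frac{u_*}{u}\,\Sigma(\tau(u)),
$$
with $f=0$ for $u\le0$. The instance is
$$
\mathcal M_1=\{v=u\tan\theta\},\qquad
\mathcal M_2=\{v=f(t,u)\}\cup\{v=\pm H\},\qquad y=(0,R,0). \tag{3.1}
$$
The planes $v=\pm H$ only intercept distant queries. The constant $H=H(k)\ge4$ is fixed before $c_1$, and its value matters only in Section 6.

The $i$th term of $f$ is supported in the rectangle
$$
\Omega_i=\{|t|\le r/4,\ |\tau(u)-mi|\le m/4\}.
$$
On these rectangles $u\ge u_*/2$. Any two of them are at distance at least $u_*m\delta/2=r/2$.

**Lemma 3.2 (Admissibility and locality).** *The pair (3.1) is admissible, and $\operatorname{dist}(y,\mathcal M)=R$. The set of points of $\mathcal M_2$ nearest to a given query depends on at most one sign, whose index is determined by the query.*

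*Proof.* Each differentiation of $f$ costs a factor at most $C/r$. Thus
$$
\|D^jf\|\le Car^{1-j}=Cc_1r^{k-j},\qquad 0\le j\le d+1 .
$$
Interpolating between orders $d$ and $d+1$ gives $\|f\|_{C^k}\le Cc_1$. By the implicit function theorem, the same bound, with a larger $C$, holds for the local graph over each tangent plane. So $\mathcal M_2$ has unit $C^k$ geometry.

On the rectangles, $|f|\le ar<u\tan\theta$. The intersection therefore consists of the line $u=v=0$ and two distant lines. Near each line, the manifolds are planes meeting at angle $\theta$.

Consider a query $(w,v)$ with $w\in\mathbb R^2$. If $|v|\ge H$, its nearest point lies on one of the outer planes. Otherwise, any nearest point $(w',f(w'))$ on the graph satisfies $w'-w=(v-f(w'))\nabla f(w')$. Hence $\|w'-w\|\le CHa\le r/8$. The disk of radius $r/8$ about $w$ meets at most one rectangle. ∎

**Lemma 3.3 (The limit adds the signs).** *There is a number $\Gamma\ge cr^k/\theta$, independent of $\sigma$, such that the first coordinate $t_\infty$ of $\Psi(y)$ satisfies*
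$$
\Big|t_\infty-\Gamma\sum_{i=1}^K\sigma_i\Big|\le\frac\Gamma2 .
$$

*Proof.* Put
$$
J=m(K+1),\qquad \gamma=au_*\tan\theta,\qquad \nu=\frac{(K+1)a}\theta,\qquad \mu=\frac{\nu^2}{K+1}=\frac{a\nu}\theta .
$$
Then $J\gamma\le C\nu r$. Since $a\le c_1r$ and $R\le\theta^2$,
$$
(K+1)\nu^2\le 8c_1^2\,(mK\delta)^3e^{-2mK\delta}\,\frac{R^2}{\delta\theta^2}\le Cc_1^2 . \tag{3.2}
$$
In particular, $\nu$ and $\mu$ are small.

For $j\ge1$, write $S^j(y)=(t_j,u_j,u_j\tan\theta)$. Since $y\in\mathcal M_2$, we have $t_1=0$ and $\tau(u_1)=1$. Let $(t',u',f')$ be the projection of $S^j(y)$ onto $\mathcal M_2$, and put $\lambda=u_j\tan\theta-f'$. With derivatives evaluated at $(t',u')$, the two projections give
$$
t_{j+1}=t'=t_j+\lambda\,\partial_tf,\qquad u'=u_j+\lambda\,\partial_uf,\qquad u_{j+1}=\rho(u'+f'\tan\theta). \tag{3.3}
$$

We claim that whenever $u_j>0$ and $|t_j|\le2J\gamma$,
$$
\begin{gathered}
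t_{j+1}-t_j=\gamma\,\Sigma(\tau(u'))\,(1+O(\mu)),\\
\tau(u')=\tau(u_j)+O(\mu),\qquad \tau(u_{j+1})=\tau(u_j)+1+O(\mu).
\end{gathered} \tag{3.4}
$$
If $(t',u')$ lies in no rectangle, then $(t',u')=(t_j,u_j)$ and $f'=0$. As $|t_j|<r/8$, also $\Sigma(\tau(u'))=0$, and (3.4) holds without error terms.

Otherwise $u'\ge u_*/2\ge r/2$, and (3.3) gives
$$
\lambda(1+\partial_uf\tan\theta)=u'\tan\theta-f'. \tag{3.5}
$$
The bounds $|f|\le ar$ and $\|\nabla f\|\le Ca$ imply $|\lambda|\le2u'\tan\theta$. Since $|\partial_tf|\le Cau_*/u'$, it follows that $|t'|\le2J\gamma+C\gamma\le C\nu r<r/8$. Thus the cutoff in $t$ equals one near $t'$, and
$$
\partial_tf=a\frac{u_*}{u'}\Sigma(\tau(u')),\qquad |f'|\le Ca\nu r,\qquad |\partial_uf|\le Ca\nu .
$$
Equation (3.5) now gives $\lambda=u'\tan\theta\,(1+O(\mu))$. Both $|u'-u_j|/u'$ and $|f'|\tan\theta/u'$ are at most $C\theta a\nu\le C\delta\mu$. Substitution into (3.3) proves (3.4).

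By induction, $|t_j|\le2j\gamma$ and $\tau(u_j)=j+O(m\nu^2)$ for $j\le J$. In particular, $\tau(u_J)\ge m(K+\frac12)$, and (3.4) shows that $t_j$ is constant from then on. The function $\Sigma$ is bounded by one and is $C/m$-Lipschitz. Therefore
$$
t_\infty=\gamma\sum_{j=1}^{J-1}\Sigma(j)+O(\gamma J\nu^2)
=\Gamma\sum_i\sigma_i+O(\gamma J\nu^2),\qquad \Gamma:=\gamma\sum_{j\in\mathbb Z}\chi(j/m).
$$
We have $\Gamma\ge\gamma m/8\ge cr^k/\theta$. By (3.2), the error is at most $Cc_1^2\gamma m\le\Gamma/2$. ∎

### 3.2 Subspaces and completion of the proof

The next lemma is the classical chain argument [12, 13], written for projections. Related bounds for subspace oracles appear in [8].

**Lemma 3.4 (Subspace bound).** *Every deterministic method of cost $N$ has error at least $c\theta Rr_F^N$ on some admissible pair of subspaces, from an initial point with $\operatorname{dist}(y,\mathcal M)\le R$.*

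*Proof.* Let $q=\sqrt{r_F}$, so that $2q/(1+q^2)=\cos\theta$. For orthonormal vectors $e_0,\dots,e_{2N+1}\in\mathbb R^{4N+3}$, consider the unit vectors
$$
(qe_j-e_{j+1})/\sqrt{1+q^2},\qquad 0\le j\le2N .
$$
Let those with even $j$ span $\mathcal M_1^\perp$, and those with odd $j$ span $\mathcal M_2^\perp$. Each family is orthonormal. Their cross Gram matrix has at most two nonzero entries in each row and column, of modulus $q/(1+q^2)$. Its norm is therefore at most $\cos\theta$. Taking orthogonal complements preserves the Friedrichs angle [6], so the pair is admissible.

For $y=Re_0$, the limit is $Rw/\|w\|^2$, where $w=\sum_jq^je_j$. Its component along $e_{2N+1}$ is at least $R(1-q^2)q^{2N+1}\ge c\theta Rr_F^N$.

We may assume that the method makes exactly $2N$ queries. After the $i$th query is posed, choose $e_i$ orthogonal to the earlier $e_j$ and to the first $i$ queries. The answer then involves only $e_0,\dots,e_i$. Finally, choose $e_{2N+1}$ orthogonal to the earlier $e_j$, all queries, and the output. The output misses the component computed above. ∎

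*Proof of Theorem 3.1.* Use (3.1) and break ties lexicographically. For $n>3$, multiply both manifolds by $\mathbb R^{n-3}$. By Lemma 3.2, the queries of a method of cost $N$ can be answered by reading at most $N$ signs. Changing the unread signs does not change the output.

For (i), take $m=1$ and $K=N+1$. Fix the random seed, and pair each sign vector with the one obtained by flipping its first unread sign. Paired instances give the same output. By Lemma 3.3, their limits differ by at least $\Gamma$. If $\varepsilon<\Gamma/2$, the success probability averaged over $\sigma$ is at most $1/2$. Hence
$$
\varepsilon\ge\Gamma/2\ge c\,\theta^{2k-1}R^k\rho^{kN},
$$
which proves (i).

For (ii), small $c_0$ ensures that $c\theta R\ge R^{3/2}\ge\varepsilon^{3/4}$. Lemma 3.4 then gives $N\ge c\ell/\theta$, so $N\ge1$.

Next take $K=2N$ and $m=\max\{1,\lfloor1/(N\delta)\rfloor\}$. Setting all unread signs to $+1$, and then to $-1$, shows that $\varepsilon\ge N\Gamma/2\ge cNr^k/\theta$. If $N\delta\le1$, then $r\ge cR/N$, so $X\le CN$. If $N\delta>1$, then $r=\delta Re^{-2N\delta}$, so $(\delta X)^{k-1}\le Ce^{2kN\delta}$. In both cases $\log(1+\delta X)\le CN\delta$, which proves (ii). ∎

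## 4. Fast-forwarding alternating projections

The lower bound says that a method must keep pace with AP until the distance to $\mathcal M$ is about $\varepsilon^{1/k}$. We now show that the rest of the trajectory can be skipped cheaply. Write $\log^+=\max\{\log,0\}$.

**Theorem 4.1 (Upper bound).** *If $0<R,\varepsilon\le c_0\theta^2$, then*
$$
N^{\rm det}\le\frac1{k\delta}\log^+\frac{(\ell/\theta)^CR^k}{\varepsilon}+\frac{C\ell}\theta .
$$
*For $N_n^{\rm det}$, the last term can be replaced by $1+\binom{n+d}{d}$.*

The method translates the manifolds until their gap is tiny, runs short AP trajectories for the translated pairs, and extrapolates in both time and gap. For a horizon $J\ge2$, we write $\tilde O(s)$ for a quantity of norm at most $J^Cs$.

### 4.1 Sums of geometric sequences

For a sequence $u=(u_0,\dots,u_J)$ in $\mathcal E$, define
$$
[u]=\inf\Big\{\sum_i\|v_i\|:\ u_j=\sum_i\lambda_i^jv_i\ \ (0\le j\le J),\ \ \lambda_i\in[0,1]\Big\},
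$$
with finite sums and $0^0=1$. This quantity is subadditive, and $\|u_j\|\le[u]$. Because $[0,1]$ is closed under multiplication, every multilinear map $W$ satisfies
$$
\big[(W[u^1_j,\dots,u^l_j])_j\big]\le\|W\|\,[u^1]\cdots[u^l]. \tag{4.1}
$$

**Lemma 4.2 (Forced linear AP).** *Let $A=T_1T_2$ be a product of orthogonal projectors. If $u_0=0$ and $u_{j+1}=Au_j+G_j$ for $j<J$, then $[u]\le12J^5[G]$.*

*Proof.* It suffices to treat $G_j=\lambda^jv$. For $p(z)=\sum_{j\le J}p_jz^j$, put $\langle p,u\rangle=\sum_jp_ju_j$. Solving the recurrence gives
$$
\langle p,u\rangle=q(A)v,\qquad q(z)=\frac{p(z)-p(\lambda)}{z-\lambda}.
$$
With $q_1(z)=(q(z)-q(0))/z$, we have $q(A)=q(0)I+q_1(T_1T_2T_1)A$.

On $[0,1]$, Markov's inequality states that $\max|p'|\le2(\deg p)^2\max|p|$ [7]. If $|p|\le1$ there, two applications give $|q|\le2J^2$ and $|q_1|\le4J^4$. Since $0\preceq T_1T_2T_1\preceq I$, it follows that $\|\langle p,u\rangle\|\le6J^4\|v\|$.

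Choose $\lambda_0,\dots,\lambda_J\in[0,1]$ to maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials $L_i$ satisfy $|L_i|\le1$ on $[0,1]$. The identity $z^j=\sum_i\lambda_i^jL_i(z)$ gives $u_j=\sum_i\lambda_i^j\langle L_i,u\rangle$. Hence $[u]\le6(J+1)J^4\|v\|$. ∎

### 4.2 Expansion in the gap

Let $z_i\in\mathcal M_i$, $b=z_1-z_2$, and $s=\|b\|\le c$. Let $T_i$ be the tangent projector at $z_i$, and let $\Pi_i,\mathcal R_i,h_i$ be given there by Lemma 2.2. With $\pi_i(e)=P_{\mathcal M_i}(z_i+e)-z_i$ and $0\le t\le1$, define
$$
F_t(e)=\pi_1\bigl(\pi_2(e+tb)-tb\bigr),\qquad Q_t(e)=\Pi_1\bigl(\Pi_2(e+tb)-tb\bigr).
$$
The map $F_t$ is AP for two translated manifolds. It has cost one, and $F_1(e)=S(z_1+e)-z_1$. Lemma 2.2 gives
$$
F_t(e)=Q_t(e)+T_1\mathcal R_2(e+tb)+\mathcal R_1\bigl(\pi_2(e+tb)-tb\bigr)+O\bigl((\|e\|+ts)^{k+1}\bigr). \tag{4.2}
$$

Define sequences recursively for $l=1,\dots,d+1$. Let $G_j^{(l)}$ be the coefficient of $t^l$ in $Q_t\bigl(\sum_{1\le i<l}t^ie_j^{(i)}\bigr)$, and let
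$$
e_0^{(l)}=0,\qquad e_{j+1}^{(l)}=T_1T_2e_j^{(l)}+G_j^{(l)}.
$$
Each $G_j^{(l)}$ is a sum of at most $C$ bounded multilinear expressions in $b$ and the $e_j^{(i)}$ with $i<l$. Counting $b$ as order one, the orders in each expression add to $l$. Induction using (4.1) and Lemma 4.2 gives
$$
[G^{(l)}]+[e^{(l)}]=\tilde O(s^l). \tag{4.3}
$$
Put $\hat e_j(t)=\sum_{l=1}^dt^le_j^{(l)}$ and $\hat y_j=z_1+\hat e_j(1)$. Comparing coefficients yields
$$
Q_t(\hat e_j(t))=\hat e_{j+1}(t)+t^{d+1}G_j^{(d+1)}+\tilde O\bigl((ts)^{d+2}\bigr). \tag{4.4}
$$

**Proposition 4.3 (Fast-forwarding).** *There is $C_0=C_0(k)$ such that, if $s\le J^{-C_0}$, then*
$$
S^j(z_1)=\hat y_j+\tilde O(s^k),\qquad 0\le j\le J .
$$
*For $0<\zeta<1$, all the points $\hat y_0,\dots,\hat y_J$ can then be computed within $\zeta$ at total cost $C\sqrt{J\log(4/\zeta)}$. In dimension $n$, cost $\binom{n+d}d$ also suffices.*

*Proof.* By Lemma 2.2, $F_t$ is $(1+1/J)$-Lipschitz on a ball of radius $c/J$ about zero. For large $C_0$, (4.3) places every $\hat e_j(t)$ in the ball of half that radius. Equations (4.2) and (4.4) give $F_t(\hat e_j(t))-\hat e_{j+1}(t)=\tilde O((ts)^k)$. By induction, the true iterates stay in the larger ball and
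$$
F_t^j(0)=\hat e_j(t)+\tilde O\bigl((ts)^k\bigr). \tag{4.5}
$$
Taking $t=1$ proves the first assertion.

For integers $j,m\ge1$, there is a polynomial of degree at most $m$ within $2e^{-m^2/(2j)}$ of $z^j$ on $[-1,1]$ [15, Theorem 3.3]. Take $m=\min\{J,\lceil\sqrt{2J\log(4/\zeta)}\,\rceil\}$. Write this polynomial as $\sum_{i\le m}p_{ji}z^i$, using $z^j$ itself when $j\le m$. Since $[\hat e(1)]\le1$ by (4.3),
$$
\Big\|\hat e_j(1)-\sum_{i\le m}p_{ji}\hat e_i(1)\Big\|\le\frac\zeta2,\qquad j\le J. \tag{4.6}
$$

It remains to find $\hat e_i(1)$ for $i\le m$. Run $m$ steps of $F_t$ from zero for each $t\in\{t_0,2t_0,\dots,dt_0\}$, at total cost $dm$. Interpolate $t\mapsto F_t^i(0)$ at these nodes and at $t=0$, where it vanishes. Then evaluate the interpolant at $t=1$.

The interpolation weights are $O(t_0^{-d})$, and $\hat e_i$ has degree at most $d$. By (4.5), the result is $\hat e_i(1)+\tilde O(t_0^\alpha)$. For small $t_0$, depending only on $k,J,\zeta$, substitution into (4.6) adds an error of at most $\zeta/2$.

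In dimension $n$, we may instead interpolate $\pi_1$ and $\pi_2$ by polynomials of degree $d$. Use a fixed unisolvent set of $\binom{n+d}d$ points, scaled by $t_0$. This recovers the terms of $\Pi_i$ through degree $d$ with errors at most $C_nt_0^\alpha$, where $C_n$ depends on $n$ and $k$. The points $\hat y_j$ are polynomial functions of these bounded coefficients, so small $t_0$ again suffices. ∎

*Proof of Theorem 4.1.* Let $J$ be the least power of two with $J\ge\ell/\delta$. Then $\rho^J\le\varepsilon$ and $J\le2\ell/\theta^2$.

After $j\ge1$ AP steps, the last two projections $z_2,z_1$ satisfy $\|z_1-z_2\|\le CR\rho^j$ by Lemma 2.3. Stop at the first $j$ for which this bound is at most $J^{-C_0}\varepsilon^{1/k}$. Then
$$
j\le1+\frac1{k\delta}\log^+\frac{J^CR^k}\varepsilon .
$$
Now compute $\hat y_J$ within $\varepsilon/3$ by Proposition 4.3, at cost $C\ell/\theta$ or $\binom{n+d}d$. After enlarging $C_0$, we have $\|\hat y_J-S^J(z_1)\|\le\varepsilon/3$. Finally, Lemma 2.3 gives $\|S^J(z_1)-\Psi(y)\|\le Cc_0\varepsilon\le\varepsilon/3$. ∎

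### 4.3 The optimal speedup

By Lemma 2.3 and the example of two planes, ordinary AP has worst-case cost $(1+o(1))\ell/\delta$ as $\varepsilon\to0$.

**Corollary 4.4 (Speedup by a factor $k$).** *Fix $\theta$ and $0<R\le c_0\theta^2$. For every $n\ge3$,*
$$
\lim_{\varepsilon\to0}\frac{N_n^{\rm det}}{\ell/\delta}=\lim_{\varepsilon\to0}\frac{N_n^{\rm ran}}{\ell/\delta}=\frac1k .
$$
*For $N^{\rm det}$ and $N^{\rm ran}$, all limit points of these ratios lie in $[1/k,\ 1/k+C\theta]$.*

*Proof.* Divide the bounds of Theorems 3.1(i) and 4.1 by $\ell/\delta$. ∎

**Remark 4.5 (Acceleration that preserves the limit).** Suppose a scheme has cost $m$ per cycle and is within $C'q^j$ of $\Psi(y)$ after $j$ cycles, uniformly over admissible pairs in $\mathbb R^3$ and initial distances at most $R$. Theorem 3.1(i) forces $q^{1/m}\ge\cos^{2k}\theta$. For small $\theta$, this exceeds $r_F$. The Chebyshev rate can therefore be approached uniformly only by changing the limit.

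## 5. Defect correction and Friedrichs-angle scaling

Theorem 4.1 discards the remainders $\mathcal R_i$, and is not sharp when $\varepsilon$ is close to $R^k$. In that range we estimate their accumulated effect by quadrature.

**Theorem 5.1 (Deterministic complexity).** *There are $c,\kappa>0$, depending only on $k$, such that for $0<R\le c\theta^\kappa$ and $0<\varepsilon\le R^2$,*
$$
N^{\rm det}\asymp\frac1\theta\log\frac1\varepsilon+\frac1{\theta^2}\log\Big(1+\theta^2\Big(\frac{R^k}{\theta\varepsilon}\Big)^{1/(k-1)}\Big).
$$

*Proof.* Take $\kappa\ge2$ and $c\le c_0$. The lower bound is Theorem 3.1(ii). For the upper bound, let $J$ be the least power of two with $J\ge\ell/\delta$.

Suppose first that $R^k/\varepsilon\ge J^{2k}$. Since $\delta\ge1/J$, we have $(\delta X)^{k-1}\ge(R^k/\varepsilon)^{1/2}$. Theorem 4.1 then gives cost $O(\Lambda)$.

From now on, assume $\varepsilon>J^{-2k}R^k$. Together with $J\le2\ell/\theta^2\le2\ell/R$, this implies $\ell\le C\log(1/R)$. Thus $J\le C\theta^{-2}\log(1/R)$. For any prescribed constant $C_1$, we can choose $c,\kappa$ so that
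$$
J^{C_1}R\le1. \tag{5.1}
$$
In particular, each of the finitely many terms $\tilde O(R^{k+1})$ below can be made smaller than $\varepsilon/100$.

**Step 1: Defects of the predicted trajectory.** Put $z_2=P_{\mathcal M_2}(y)$, $z_1=P_{\mathcal M_1}(z_2)$, and $y_j=S^j(z_1)$. Apply Proposition 4.3 with $\zeta=R^{k+1}$. At cost $C\ell/\theta$, it gives points $\tilde y_j=\hat y_j+O(R^{k+1})$ for $j\le J$. Define
$$
\Delta_j=y_j-\tilde y_j,\qquad E_j=S(\tilde y_j)-\tilde y_{j+1}.
$$
Both are $\tilde O(R^k)$, and each defect $E_j$ can be evaluated at cost one.

For the analysis, let $x\in\mathcal M$ be nearest to $z_1$, so that $\|x-z_i\|\le CR$. Use $U,V,P$ at $x$ as in (2.1), and put $A=P_UP_V$. All points under consideration lie within $\tilde O(R)$ of $x$. There, $S-A$ is $\tilde O(R)$-Lipschitz by Lemma 2.2. Hence $\Delta_{j+1}=A\Delta_j+E_j+\tilde O(R^{k+1})$. Since $PA=P$ and $\Delta_0=O(R^{k+1})$,
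$$
P\Delta_J=\sum_{j<J}PE_j+\tilde O(R^{k+1}). \tag{5.2}
$$

**Step 2: Smoothness of the defects in time.** Equations (4.2) and (4.4) give
$$
E_j=G_j^{(d+1)}+T_1\mathcal R_2(\hat y_j-z_2)+\mathcal R_1\bigl(P_{\mathcal M_2}(\hat y_j)-z_1\bigr)+\tilde O(R^{k+1}). \tag{5.3}
$$
Let $B$ be the restriction of $P_UP_VP_U$ to $U\cap N_x\mathcal M$. The vector $v=P_U(z_1-x)$ belongs to that space and equals $z_1-x+O(R^2)$. For real $\tau\ge1$, define
$$
v_2(\tau)=B^\tau v,\qquad v_1(\tau)=P_VB^\tau v,\qquad n_i(\tau)=P_{N_x\mathcal M_i}v_i(\tau).
$$
Linearizing at $x$ gives, for $1\le j\le J$,
$$
\hat y_j=x+v_2(j)+\tilde O(R^2),\qquad P_{\mathcal M_2}(\hat y_j)=x+v_1(j)+\tilde O(R^2).
$$
By Lemma 2.2(i), substituting these approximations into (5.3) costs only $\tilde O(R^{k+1})$.

The graph representation at $z_i$ gives
$$
(I-T_i)(x-z_i)=O(R^2),\qquad \|(I-T_i)P_{T_x\mathcal M_i}\|=O(R).
$$
In particular, $\|P(I-T_i)\|=O(R)$. After applying $P$ to (5.3), we may therefore drop the factor $T_1$ and the normal-valued terms $h_i$. For $1\le j<J$ we obtain
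$$
PE_j=PG_j^{(d+1)}+P\varphi(j)+\tilde O(R^{k+1}), \tag{5.4}
$$
where
$$
\varphi(\tau)=\sum_{i=1}^2Dh_i\bigl(T_i(x-z_i+v_i(\tau))\bigr)^*(I-T_i)\,n_i(\tau).
$$

For $0<\lambda\le\rho$ and $0\le p\le d+1$, we have $\lambda^\tau|\log\lambda|^p\le C\tau^{-p}e^{-\delta\tau/2}$. Also $\|P_{V^\perp}w\|^2=\langle(I-B)w,w\rangle$ on the domain of $B$, and $n_1=-P_{U^\perp}n_2$. Since $1-\lambda\le|\log\lambda|$, the spectral theorem gives
$$
\|v_i^{(l)}(\tau)\|\le CR\tau^{-l},\qquad
\|n_i^{(l)}(\tau)\|\le CR\tau^{-l-1/2}e^{-\delta\tau/2}\qquad(0\le l\le d).
$$
The map $\xi\mapsto R^{1-k}Dh_i(R\xi)$ has bounded $C^{d-1,\alpha}$ norm on $\|\xi\|\le C$. The chain and product rules now show that, for $L\ge1$,
$$
\|\varphi(L\,\cdot)\|_{C^{d-1,\alpha}[1,2]}\le CR^kL^{-1/2}e^{-\delta L/2}. \tag{5.5}
$$

**Step 3: Quadrature.** Partition $\{1,\dots,J-1\}$ into blocks $\{L,\dots,2L-1\}$, with $L$ a power of two. For a large constant $C_2$, put
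$$
\omega(z)=(ze^{-z})^{1/(4k-4)},\qquad m_L=\bigl\lceil C_2\log J+C_2X\omega(\delta L)\bigr\rceil .
$$
By Carathéodory's theorem for cones, each block carries weights $w_j\ge0$, at most $\min\{L,m_L\}$ of them nonzero, that reproduce the block sum of every polynomial of degree below $m_L$. These weights add to $L$. The quadrature error for any function is thus at most $2L$ times its best uniform approximation error by such polynomials. Set $w_0=1$.

Jackson's theorem [7] states that a function in $C^{d-1,\alpha}[1,2]$ is approximated, by a polynomial of degree below $m$, to within $Cm^{1-k}$ times its norm. Apply it to the inner product of $\varphi(L\,\cdot)$ with an arbitrary unit vector. By (5.5), the total quadrature error for $\varphi$ is at most
$$
C\sum_LR^kL^{1/2}e^{-\delta L/2}m_L^{1-k}
\le CC_2^{1-k}\,\varepsilon\sum_L(\delta Le^{-\delta L})^{1/4}\le\frac\varepsilon8 .
$$
The last sum over powers of two is bounded independently of $\delta$.

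For $0<\lambda\le1$, the function $\tau\mapsto\lambda^\tau$ is analytic and bounded by one on $|\tau-3L/2|\le3L/2$. Its Taylor polynomial of degree $m_L-1$ therefore has error at most $2\cdot3^{-m_L}$ on $[L,2L]$. For $\lambda=0$, the sequence vanishes on every block. By (4.3), the quadrature error for $G^{(d+1)}$ is at most $J^C3^{-C_2\log J}R^{d+1}$. Since $R^{d+1}\le R^k<J^{2k}\varepsilon$, this is below $\varepsilon/8$ for large $C_2$.

Compute
$$
y'=\tilde y_J+\sum_{j<J}w_jE_j .
$$
Equations (5.2) and (5.4), with $\sum_jw_j=J$, give
$$
y'-y_J=\tilde O(R^k),\qquad \|P(y'-y_J)\|\le\varepsilon/3. \tag{5.6}
$$

The number of defects evaluated is at most
$$
C\log^2J+\sum_L\min\{L,\ C_2X\omega(\delta L)\}.
$$
The first term is $O(\sqrt J)=O(\ell/\theta)$. If $\delta X\le2$, the sum is $O(X)$. If $\delta X>2$, split it at $\delta L=C_3\log(\delta X)$ for a large constant $C_3$. The smaller blocks contribute $O(\delta^{-1}\log(\delta X))$, and the larger ones contribute $O(\delta^{-1})$. In both cases the cost is $O(\Lambda)$.

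**Step 4: Removing the normal error.** By Lemma 2.3, (5.1), and (5.6), both $y_J$ and $y'$ are within $R^2$ of $\mathcal M$. Their AP trajectories stay within $\tilde O(R)$ of $x$, so
$$
S^J(y')-S^J(y_J)=A^J(y'-y_J)+\tilde O(R^{k+1}).
$$
Here $\|A^J-P\|\le2\varepsilon$ by (2.1). Each iterate on the left is within $C\theta^{-2}R^2\varepsilon$ of its limit. With (5.6), this gives $\|\Psi(y')-\Psi(y)\|\le\varepsilon/2$.

Finally, compute $\Psi(y')$ within $\varepsilon/2$ by Theorem 4.1, with initial distance $R^2$. The logarithmic term vanishes, because $J^CR^{2k}/\varepsilon\le1$ by (5.1). This last step costs $C\ell/\theta$. ∎

**Remark 5.2 (Three regimes).** Let $R$ be a fixed, sufficiently high power of $\theta$. Up to logarithmic factors, the cost is as follows.

| Tolerance | Cost |
|---|---|
| $\theta^{k-2}R^k\le\varepsilon\le R^2$ | $\theta^{-1}$ |
| $\theta^{2k-3}R^k\le\varepsilon\le\theta^{k-2}R^k$ | $\bigl(R^k/(\theta\varepsilon)\bigr)^{1/(k-1)}$ |
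| $\varepsilon\le\theta^{2k-3}R^k$ | $\theta^{-2}$ |

## 6. Induced retractions and order of agreement

Fix $p>0$. Let $N(p,s)$ be the least cost of computing $\operatorname{Retr}_x(\eta)$ within $s^p$, given $x\in\mathcal M$ and $\eta\in T_x\mathcal M$ with $\|\eta\|=s$. The worst case is over admissible pairs in all dimensions.

**Theorem 6.1 (Threshold order $2k$).** *For fixed $\theta$, and for either deterministic or randomized methods,*
$$
\frac{(p-2k)_+}{k\delta}\le\liminf_{s\to0}\frac{N(p,s)}{\log(1/s)}
\le\limsup_{s\to0}\frac{N(p,s)}{\log(1/s)}\le\frac{(p-2k)_+}{k\delta}+\frac{Cp}\theta .
$$
*The lower bound already holds in $\mathbb R^4$.*

*Proof.* For the upper bound, take $j=\lceil\delta^{-1}\log(1/s)\rceil$. Since $P_UP_V\eta=\eta$, Lemma 2.2 gives $S^j(x+\eta)=x+\eta+O(js^2)$ for small $s$. Lemma 2.3 places this point within $Cs^2$ of $\mathcal M$. We may therefore apply Theorem 4.1 with $R=C\theta^{-2}s^2\log(1/s)$ and $\varepsilon=s^p$.

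For the lower bound, we revolve (3.1) so that the intersection becomes curved. Use coordinates $(t,w,v)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and put $u=\|w\|-H$. Fix a smooth nondecreasing function $\psi$ with $\psi(z)=z$ for $z\ge-1/4$ and $\psi(z)=-1/2$ for $z\le-3/4$. Set
$$
\mathcal M_1=\{v=H\psi(u/H)\tan\theta\},\qquad
\mathcal M_2=\{v=f(t,u)\}\cup\{v=\pm H\}.
$$
The first manifold is a dilation by $H$ of a graph whose derivatives of each positive order are bounded uniformly in $\theta$. It has unit $C^k$ geometry once $H=H(k)$ is large.

The function $f$ vanishes near the axis $w=0$. The proof of Lemma 3.2 therefore gives unit $C^k$ geometry for $\mathcal M_2$, and shows that each query reads at most one sign. The manifolds meet only where $u=0$ or $u=H\cot\theta$, and they meet there at angle $\theta$.

Start at $y=(0,(H+R,0),0)$. By rotational symmetry, AP stays in the half-space $w\in\mathbb R_+\times\{0\}$, where its trajectory is that of Lemma 3.3. The proof of Theorem 3.1(i) thus applies.

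A tangent from $(H+R,0)$ to the circle $\|w\|=H$ expresses $y$ as $x+\eta$, with $x\in\mathcal M$, $\eta\in T_x\mathcal M$, and $\|\eta\|^2=2HR+R^2$. Neither $x$ nor $\eta$ depends on the signs. Choosing $\|\eta\|=s$ gives $R\asymp s^2$. With $\varepsilon=s^p$, the lower bound follows. ∎

**Remark 6.2 (Scope).** The lower bounds concern the worst case under $C^k$ bounds. The hard instances are $C^\infty$, but their higher derivatives are not uniformly bounded. No lower bound is claimed for a particular algebraic pair, such as the frame manifolds of [18]. The upper bounds count projections only. They use a very small step $t_0$ and exact arithmetic, and we do not propose them as floating-point algorithms.

## 7. Conclusion

Chebyshev acceleration reaches a point of the intersection with asymptotically $O(\theta^{-1})$ evaluations per digit. On manifolds with bounded $C^k$ geometry, reaching the particular point selected by AP requires order $\theta^{-2}$ evaluations per digit in the worst case. In each fixed dimension at least three, the optimal asymptotic saving over AP is exactly the factor $k$. The fourth-order agreement of [18] can be raised to order $2k$ at the accelerated cost per digit, and no further.

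Two questions remain open: the randomized complexity in the middle regime of Remark 5.2, and whether Theorem 5.1 holds for larger initial distances.
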